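\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\setlist{nosep}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{^{\mathrm{opt}}}
\newcommand{\gx}{\gamma_{\mathrm{data}}}
\newcommand{\gpsi}{\gamma_\psi}
\newcommand{\gP}{\gamma_P}
\newcommand{\Kx}{K_{\mathrm{data}}}
\newcommand{\Clr}{C_{\mathrm{lr}}}
\newcommand{\CW}{C_{\mathrm{weights}}}
\newcommand{\Za}{Z_{\mathrm a}}
\newcommand{\Zw}{Z_{\mathrm w}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
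\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof that Gradient Descent on\\ Two-Layer ReLU Networks is Inconsistent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of \citet{HS}, with the same hypotheses and the same rates. The theorem concerns two-layer (Leaky) ReLU networks with zero initial biases. It says that on a large class of one-dimensional data sets, with high probability, gradient descent never moves a kink of the network to the data. The original proof analyzes the eigenvectors of a linearized system and then compares that system with the true dynamics. We replace both steps by a lower bound on the decrease of the training loss and one stopping time. The same argument allows larger step sizes and other strongly convex losses, and it yields the limiting exponent in the probability bound.
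\end{abstract}

\section{Introduction}

Wide neural networks can approximate any reasonable regression function, but gradient descent (GD) need not find such an approximation. Statistical learning theory makes this question precise. Given a distribution $P$ on $\R\times\R$ and a data set $D=((x_1,y_1),\dots,(x_n,y_n))$ drawn independently from it, a predictor $f$ has the risks
\[
R_D(f):=\frac1{2n}\sum_{j=1}^n(f(x_j)-y_j)^2,
\qquad
R_P(f):=\frac12\,\E_{(x,y)\sim P}(f(x)-y)^2 .
\]
A learning method $D\mapsto f_D$ is \emph{consistent} for $P$ if $R_P(f_D)\to R_P^*:=\inf_fR_P(f)$ in probability as $n\to\infty$. It is \emph{universally consistent} if this holds for every bounded $P$.

Many classical methods have this property \citep{GKKW}. \citet{HS} proved that two-layer ReLU networks, initialized as in \citet{He} and trained by GD, lack it. They deduced this from a quantitative theorem on how far the parameters can move during training.

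\subsection{Contribution}

We prove that theorem, restated as Theorem~\ref{thm:main}, at full strength. The proof consists of four short lemmas and one induction. Its tools are Taylor's formula and the inequalities of Cauchy--Schwarz, H\"older, Markov and Chebyshev. No result of \citet{HS} or of the other cited papers is used.

The new step is to split training at the first time at which the gradient with respect to the slopes of the network is no larger than the error in its intercepts. Before that time the loss decays very quickly, and at that time it is already very close to its limit. This makes it unnecessary to follow the tangent kernel or to compare GD with a linear system.

\subsection{Related Work}

The failure of zero bias initialization on one-dimensional data was found in experiments by \citet{St}. The only earlier proof of Theorem~\ref{thm:main} that we know is that of \citet{HS}, which grew out of the thesis of \citet{Ho}. We keep its outer frame: the use of slopes and intercepts as coordinates, the control of the parameters by an accumulated residual, and the final comparison with the smallest initial weight. Like that proof, we freeze the activation pattern, following \citet{LL}, and keep the iterates near their initialization by an induction in the style of \citet{Du}. The picture of a fast phase followed by a slow one is also due to \citet[Section~3]{HS}, who justify it through the spectrum of the linearized dynamics.

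Bounding the length of a trajectory by telescoping the square root of the excess loss is a classical use of the gradient inequalities of \citet{Lo} and \citet{Po}. See \citet{OS} and \citet{GBR} for versions for GD. Applied with a single convergence rate, this technique loses up to a factor of the network width in our setting. The stopping time recovers that factor.

Other failure results concern different regimes. \citet{BF} show that gradient flow from a small initialization converges to the linear least-squares fit on certain three-point data sets. \citet{DJR} treat many stochastic optimizers and show that the optimal risk is missed with positive probability, and with high probability for very deep networks. Neither result contains Theorem~\ref{thm:main}.

Section~\ref{sec:setup} fixes the setting, Section~\ref{sec:main} states the theorem, and Section~\ref{sec:incons} derives inconsistency from it. Section~\ref{sec:idea} outlines the argument, Section~\ref{sec:relation} compares it with the original one, and Section~\ref{sec:conclusion} concludes. The complete proof is in Appendices~\ref{app:pattern}--\ref{app:dynamics}. Appendix~\ref{app:ext} proves three extensions.

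\section{Network Architecture and Training}\label{sec:setup}

The setting is that of \citet[Section~2]{HS}.

\begin{definition}
Fix $\alpha\in\R\setminus\{\pm1\}$, and let $\varphi(x):=x$ for $x\ge0$ and $\varphi(x):=\alpha x$ for $x<0$. The network of width $m$ with parameters $W=(a,b,c,w)\in\R^m\times\R^m\times\R\times\R^m$ is
\[
f_W(x):=c+\sum_{i=1}^mw_i\,\varphi(a_ix+b_i).
\]
Its \emph{kinks} are the points $-b_i/a_i$, and its training loss is $L_D(W):=R_D(f_W)$.
\end{definition}

\begin{assumption}[Initialization]\label{ass:init}
We set $b_{i,0}=c_0=0$ and draw $a_{i,0}\sim\Za$ and $w_{i,0}\sim m^{-1/2}\Zw$, all independently. The random variables $\Za$ and $\Zw$ have symmetric bounded densities and finite moments of all orders.
\end{assumption}

The initialization of \citet{He} is the case $\Za,\Zw\sim\mathcal N(0,2)$.

\begin{assumption}[Training]\label{ass:gd}
For a step size $h>0$, the iterates are $W_{k+1}:=W_k-h\nabla L_D(W_k)$.
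\end{assumption}

The convention for $\varphi'(0)$ does not matter. On the event that we construct, $L_D$ is differentiable at every iterate.

\section{Main Result}\label{sec:main}

The hypotheses of the theorem refer to linear regression on the two halves of the data.

\begin{definition}\label{def:data}
For $\sigma\in\{\pm1\}$, let $D_\sigma$ consist of the samples with $\sigma x_j>0$, and put
\[
M_{D,\sigma}:=\frac1n\sum_{(x,y)\in D_\sigma}\begin{pmatrix}x^2&x\\x&1\end{pmatrix},
\qquad
u_{D,\sigma}:=\frac1n\sum_{(x,y)\in D_\sigma}\begin{pmatrix}xy\\y\end{pmatrix}.
\]
If $M_{D,\sigma}$ is invertible, the least-squares line of $D_\sigma$ has slope and intercept $(p\opt_{D,\sigma},q\opt_{D,\sigma})^\top:=M_{D,\sigma}^{-1}u_{D,\sigma}$. Replacing the empirical measure by $P$ defines $M_{P,\sigma}$, $u_{P,\sigma}$, $p\opt_{P,\sigma}$ and $q\opt_{P,\sigma}$.
\end{definition}

\begin{theorem}[{\citealp[Section~4]{HS}}]\label{thm:main}
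Let $\varepsilon,\Kx,K_\psi,K_M>0$, and let $\gpsi,\gx,\gP\ge0$ satisfy $\gpsi+\gx+\gP<1/2$. There are constants $C_P,\Clr,\CW>0$ with the following property. Let $m\ge1$ and $0<h\le\Clr m^{-1}$, and let $D$ be a data set such that, for $\sigma=\pm1$,
\begin{enumerate}[(a)]
\item $\min_j|x_j|\ge\Kx m^{-\gx}$,
\item the eigenvalues of $M_{D,\sigma}$ lie in $[K_M^{-1},K_M]$,
\item $|p\opt_{D,\sigma}|\le K_\psi$,
\item $|q\opt_{D,\sigma}|\le K_\psi m^{\gpsi-1}$.
\end{enumerate}
Then, under Assumptions~\ref{ass:init} and~\ref{ass:gd}, with probability at least $1-C_Pm^{-\gP}$, the following hold for all $k\ge0$ and $i=1,\dots,m$:
\begin{enumerate}[(i)]
\item $|a_{i,k}-a_{i,0}|\le\CW m^{\gpsi+\varepsilon-3/2}$,
\item $|b_{i,k}-b_{i,0}|\le\CW m^{\gpsi+\varepsilon-3/2}$,
\item $|w_{i,k}-w_{i,0}|\le\CW m^{\gpsi+\varepsilon-1}$,
\item $|c_k-c_0|\le\CW m^{\gpsi+\varepsilon-1}$,
\item $f_{W_k}$ is affine on $(-\infty,-\Kx m^{-\gx}]$ and on $[\Kx m^{-\gx},\infty)$.
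\end{enumerate}
\end{theorem}

Let $\lambda$ be the largest eigenvalue of $\frac1n\sum_j\nabla_Wf_{W_0}(x_j)\nabla_Wf_{W_0}(x_j)^\top$. \citet{HS} write $\lambda_{\max}(H)$ for this number and remark that their proof works for all $h\le1/\lambda$. Our proof covers that remark and gives somewhat more.

\begin{proposition}\label{prop:ext}
Theorem~\ref{thm:main} remains true, with other constants, after any one of the following changes.
\begin{enumerate}[(1)]
\item The step size satisfies $0<h\le\theta/\lambda$ for a fixed $\theta<2$.
\item The loss $\frac12(u-y)^2$ is replaced by a loss that is $C^2$ in the prediction $u$, with second derivative in $[K^{-1},K]$ for a fixed $K\geq1$. Conditions (c) and (d) then refer to the best affine fits for this loss.
\item The exponents satisfy $\gpsi+\gx+\gP=1/2$.
\end{enumerate}
\end{proposition}

For $\gpsi=\gx=0$, part~(3) gives the failure probability $O(m^{-1/2})$. This is the order suggested by the simulations in \citet[Section~9]{HS}.

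\section{Inconsistency}\label{sec:incons}

The corollaries in \citet[Sections~5 and~6]{HS} depend on their analysis of the dynamics only through the statement of Theorem~\ref{thm:main}, so they carry over. For completeness, we derive the case that rules out universal consistency. Let $\mathcal F$ be the set of functions that are affine on $(-\infty,0)$ and on $(0,\infty)$.

\begin{corollary}[\citealp{HS}]
Let $P$ be bounded, with $P(|x|<\Kx)=0$ for some $\Kx>0$. Suppose that $M_{P,\pm1}$ are invertible, $q\opt_{P,\pm1}=0$, and $\inf_{f\in\mathcal F}R_P(f)>R_P^*$. Let the widths and step sizes satisfy $m_n\to\infty$, $m_nh_n\to0$, and $m_n=O(n^{1-\zeta})$ for some $\zeta\in(0,1)$. Then GD is not consistent for $P$, whatever stopping rule is used.
\end{corollary}

\begin{proof}
Take $\gx=0$, choose $\gpsi\in(0,1/2)$ with $(1-\zeta)(1-\gpsi)<1/2$, and let $0<\gP<1/2-\gpsi$. By Chebyshev's inequality, $M_{D,\sigma}$ and $u_{D,\sigma}$ differ from their population values by $O(n^{-1/2})$ in probability. So does $M_{D,\sigma}^{-1}u_{D,\sigma}$, since inversion is locally Lipschitz. As $n^{-1/2}=o(m_n^{\gpsi-1})$, conditions (a)--(d) hold for suitable constants with probability tending to one. Apply Theorem~\ref{thm:main} conditionally on $D$. With probability tending to one, every $f_{W_k}$ agrees $P$-almost everywhere with a member of $\mathcal F$.
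\end{proof}

An example from the same paper is the uniform distribution on the six points $\pm(1,1)$, $\pm(2,-2)$, $\pm(3,1)$. Both regression lines vanish, so $\inf_{f\in\mathcal F}R_P(f)=1$, while $R_P^*=0$.

\section{Proof Idea}\label{sec:idea}

This section is informal and ignores constants and factors $m^\varepsilon$.

Until a kink reaches a sample, the network acts on the data through two slopes $p\in\R^2$ and two intercepts $q\in\R^2$. The loss is a well-conditioned convex function of $(p,q)$. Write $(r,s)$ for its gradient and $e^2$ for its excess over its minimum. Summing the GD updates shows that $a_i$ and $b_i$ move by at most $\kappa/\sqrt m$, and that $w_i$, $c$ and $q$ move by at most $\kappa$, where $\kappa=h\sum_ke_k$. The task is therefore to show that $\kappa\lesssim m^{\gpsi-1}$.

A typical neuron has $|a_i|\approx1$ and $|w_i|\approx m^{-1/2}$. Summing the squared partial derivatives over such neurons gives
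\[
e_k^2-e_{k+1}^2\gtrsim h\,\bigl(m\|r_k\|^2+\|s_k\|^2\bigr),
\qquad\text{while convexity gives}\qquad
e_k\lesssim\|r_k\|+\|q_k-q\opt\| .
\]
Let $k^*$ be the first time at which $\|r_k\|\le\|q_k-q\opt\|$.
\begin{itemize}
\item Before $k^*$ we have $e_k\lesssim\|r_k\|$, so $e_k$ decays at rate $m$. This phase contributes $1/m$ to $\kappa$. In particular $q$, which starts at zero, still has size $1/m$ at time $k^*$.
\item At time $k^*$ we thus have $e_{k^*}\lesssim\|q_{k^*}-q\opt\|\lesssim1/m+\|q\opt\|$. From then on, decay at rate $1$ suffices, since the rest of training contributes only $e_{k^*}$ to $\kappa$.
\end{itemize}
Hence $\kappa\lesssim1/m+\|q\opt\|\lesssim m^{\gpsi-1}$. Since $\min_i|a_{i,0}|\ge m^{-1-\gP}$ with the required probability, no kink reaches the data.

\section{Relation to the Original Proof}\label{sec:relation}

\citet{HS} reach the same bound on $\kappa$ in three stages.
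\begin{itemize}
\item Their Appendix~C derives a closed recursion for $(p,q)$ and two $3\times3$ matrices of second moments of the weights.
\item Their Appendix~F freezes and diagonalizes the system matrix. It finds two large eigenvalues by Cauchy interlacing, locates their eigenvectors, and inverts a block of the eigenvector matrix by a Neumann series.
\item Their Appendix~G transfers the result to the true dynamics. This uses an expansion of matrix products, entrywise bounds on the second moments, and a discrete variation-of-constants lemma.
\end{itemize}
Our proof uses none of these. It needs only the orders of magnitude of the weights, and its one dynamical quantity is the scalar $e_k$. The discreteness of time is handled by Taylor's formula. In exchange, we do not recover their description of the eigenvectors or their refined bounds on the second moments, neither of which is part of the theorem.

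\section{Conclusion}\label{sec:conclusion}

GD fails here because the slopes are fitted $m$ times faster than the intercepts, and once they are fitted there is too little residual left to move the biases. This can be read off from the decrease of the loss. Proposition~\ref{prop:ext}(2) gives a partial answer to the question of \citet{HS} about other losses. It does not cover the logistic loss, which is not strongly convex, and we have not considered deeper networks or stochastic gradients.

\appendix
\numberwithin{theorem}{section}

\section{Notation and Fixed Activation Pattern}\label{app:pattern}

We work under the hypotheses of Theorem~\ref{thm:main}. A \emph{constant} is a positive number that depends only on $\alpha$, the laws of $\Za$ and $\Zw$, and $\varepsilon,\Kx,K_\psi,K_M,\gpsi,\gx,\gP$. It never depends on $m,n,h,D,W_0$ or on an index. We write $A\lesssim B$ if $A\le CB$ for a constant $C$, and $A\asymp B$ if $A\lesssim B\lesssim A$. Norms of vectors are Euclidean. Fix a constant $\delta$ with
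\begin{equation}\label{eq:delta}
2\delta\le\varepsilon,\qquad \gpsi+\gx+\gP+3\delta<1/2 .
\end{equation}
We may assume that $m$ exceeds a sufficiently large constant $m_0$, because the theorem is vacuous for $m\le m_0$ once $C_P\ge m_0^{\gP}$.

\begin{definition}
Index the coordinates of $\R^2$ by a superscript $\sigma\in\{1,-1\}$, and let $\mathbf1:=(1,1)$. Almost surely all $a_{i,0}$ are nonzero. Put $t_i:=(1,\alpha)$ if $a_{i,0}>0$ and $t_i:=(\alpha,1)$ if $a_{i,0}<0$, so that $t_i^\sigma=\varphi'(\sigma a_{i,0})$. Define $v=v(W):=(p,q)\in\R^4$ by
\[
p:=\sum_iw_ia_it_i,\qquad q:=c\mathbf1+\sum_iw_ib_it_i ,
\]
and let
\[
F(p,q):=\frac1{2n}\sum_{\sigma=\pm1}\ \sum_{(x,y)\in D_\sigma}(p^\sigma x+q^\sigma-y)^2,
\qquad L(W):=F(v(W)).
\]
The minimizer $v\opt=(p\opt,q\opt)$ of $F$ consists of the slopes and intercepts from Definition~\ref{def:data}. Finally, put
\[
r:=\nabla_pF(v),\qquad s:=\nabla_qF(v),\qquad e:=\sqrt{F(v)-F(v\opt)} .
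\]
\end{definition}

The polynomial $L$ is the loss with the activation pattern frozen at initialization. Indeed, with $\sigma=\sgn x$,
\begin{equation}\label{eq:pattern}
(a_ix+b_i)\,a_{i,0}x>0\ \text{ for all }i
\quad\Longrightarrow\quad f_W(x)=p^\sigma x+q^\sigma .
\end{equation}
By the chain rule,
\begin{equation}\label{eq:grad}
\begin{aligned}
\partial_{a_i}L&=w_i\ip{t_i}{r}, &\qquad \partial_{w_i}L&=a_i\ip{t_i}{r}+b_i\ip{t_i}{s},\\
\partial_{b_i}L&=w_i\ip{t_i}{s}, & \partial_cL&=\ip{\mathbf1}{s}.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:loss}
For every $W$,
\begin{gather}
e\asymp\|v-v\opt\|\asymp\|r\|+\|s\|,\label{eq:equiv}\\
e\lesssim\|r\|+\|q-q\opt\|,\label{eq:mixed}\\
\|\nabla^2L(W)\|_{\mathrm{op}}\lesssim1+\|W\|^2.\label{eq:hess}
\end{gather}
\end{lemma}

\begin{proof}
Up to the order of the coordinates, $\nabla^2F$ is block diagonal with blocks $M_{D,\pm1}$. By (b), its eigenvalues lie in $[K_M^{-1},K_M]$. Since $\nabla F(v\opt)=0$, this gives \eqref{eq:equiv}. Convexity and \eqref{eq:equiv} then give
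\[
e^2\le\ip{r}{p-p\opt}+\ip{s}{q-q\opt}\lesssim\|r\|\,e+e\,\|q-q\opt\|,
\]
which is \eqref{eq:mixed}.

Let dots denote derivatives in the direction of a unit vector $U\in\R^{3m+1}$. The Cauchy--Schwarz inequality, applied to the sums defining $p$ and $q$ and to their derivatives, shows that $\|v\|\lesssim1+\|W\|^2$, $\|\dot v\|\lesssim1+\|W\|$ and $\|\ddot v\|\lesssim1$. Also $\|v\opt\|\lesssim1$ by (c) and (d). Thus \eqref{eq:hess} follows from \eqref{eq:equiv} and
\begin{equation}\label{eq:second}
\ddot L=\ip{\dot v}{\nabla^2F(v)\,\dot v}+\ip{\nabla F(v)}{\ddot v}.\qedhere
\end{equation}
\end{proof}

\section{Stochastic Proofs}\label{app:stoch}

Randomness enters the proof of Theorem~\ref{thm:main} only through the next lemma. Let $\rho_i:=|a_{i,0}|+\sqrt m\,|w_{i,0}|$, and let $p_0$ be the value of $p$ at $W_0$.

\begin{lemma}\label{lem:init}
There is a constant $\mu$ such that, with probability $1-O(m^{-\gP})$,
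\begin{enumerate}[label=(W\arabic*),leftmargin=*]
\item $\min_i|a_{i,0}|\ge m^{-1-\gP}$,
\item $\max_i\rho_i\le m^\delta$ and $\|p_0\|\le m^\delta$,
\item $\sum_i\rho_i^2\lesssim m$,
\item for each $\sigma=\pm1$, at least $m/4$ indices $i$ satisfy $\sigma a_{i,0}\ge\mu$ and $\sqrt m\,|w_{i,0}|\ge\mu$.
\end{enumerate}
We call the indices in (W4) \emph{typical}.
\end{lemma}

\begin{proof}
Since $\Za$ has a bounded density, (W1) fails with probability $O(m\cdot m^{-1-\gP})$. We show that the other properties fail with probability $O(1/m)$.

Each coordinate of $p_0$ has the form $m^{-1/2}\sum_iX_i$ with $X_i=\sqrt m\,w_{i,0}a_{i,0}t_i^\sigma$. The $X_i$ are i.i.d.\ and centered. Like the $\rho_i$, they have all moments and a law that does not depend on $m$. Fix an integer $N\ge1/\delta$ and expand $\E(\sum_iX_i)^{2N}$. A term vanishes if some index occurs in it exactly once. This leaves $O(m^N)$ terms, each at most $\E X_1^{2N}$ by H\"older's inequality. Hence the $m+1$ variables $\rho_1,\dots,\rho_m,\|p_0\|$ have bounded $2N$-th moments. By Markov's inequality, (W2) fails with probability $O(m^{1-2N\delta})=O(1/m)$.

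By symmetry, for small $\mu$ each index satisfies the condition in (W4) for a given $\sigma$ with probability at least $1/3$. Now (W3) and (W4) follow from Chebyshev's inequality.
\end{proof}

\section{Training Dynamics}\label{app:dynamics}

Fix $W_0$ satisfying (W1)--(W4). In this section, $W_{k+1}:=W_k-h\nabla L(W_k)$ denotes GD on the polynomial $L$. We show at the end that this sequence is also GD on $L_D$. We write $q_k,r_k,s_k,e_k$ for the values at $W_k$, and put
\[
\kappa_k:=h\sum_{l<k}e_l .
\]
The first lemma says that $\kappa_k$ controls all movement.

\begin{lemma}\label{lem:move}
For any $h>0$, if $\kappa_k\le m^{-1/2}$, then for all $i$
\begin{gather*}
|a_{i,k}-a_{i,0}|+|b_{i,k}|\lesssim\rho_i\kappa_k/\sqrt m,\qquad
|w_{i,k}-w_{i,0}|\lesssim\rho_i\kappa_k,\qquad |c_k|\lesssim\kappa_k,\\
\|q_k\|\lesssim\kappa_k,\qquad\|W_k\|^2\lesssim m .
\end{gather*}
\end{lemma}

\begin{proof}
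Let $\rho_{i,l}:=|a_{i,l}|+|b_{i,l}|+\sqrt m\,|w_{i,l}|$, so that $\rho_{i,0}=\rho_i$. By \eqref{eq:grad} and \eqref{eq:equiv},
\[
|a_{i,l+1}-a_{i,l}|+|b_{i,l+1}-b_{i,l}|\lesssim\frac{he_l\rho_{i,l}}{\sqrt m},\qquad
|w_{i,l+1}-w_{i,l}|\lesssim he_l\rho_{i,l},\qquad
|c_{l+1}-c_l|\lesssim he_l .
\]
Thus $\rho_{i,l+1}\le(1+C\sqrt m\,he_l)\rho_{i,l}$ for a constant $C$, and so $\rho_{i,l}\le\exp(C\sqrt m\,\kappa_l)\rho_i\lesssim\rho_i$ for $l\le k$. Summing the displayed bounds over $l<k$ gives the first three claims. With (W3), we then obtain
\[
\|q_k\|\lesssim|c_k|+\sum_i|w_{i,k}b_{i,k}|\lesssim\kappa_k\Bigl(1+\frac1m\sum_i\rho_i^2\Bigr)\lesssim\kappa_k,
\qquad
\|W_k\|^2\le c_k^2+\sum_i\rho_{i,k}^2\lesssim m.\qedhere
\]
\end{proof}

The second lemma gives the two rates at which the loss decreases.

\begin{lemma}\label{lem:descent}
There is a constant $\Clr$ such that, if $h\le\Clr/m$ and $\kappa_{k+1}\le m^{-1/2-2\delta}$, then
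\[
e_k^2-e_{k+1}^2\gtrsim h\,\bigl(m\|r_k\|^2+\|s_k\|^2\bigr).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:move} and \eqref{eq:hess}, there is a constant $\Lambda$ such that $\|\nabla^2L\|_{\mathrm{op}}\le\Lambda m$ on the segment from $W_k$ to $W_{k+1}$. With $\Clr:=1/\Lambda$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
e_k^2-e_{k+1}^2=L(W_k)-L(W_{k+1})\ge\tfrac h2\|\nabla L(W_k)\|^2 .
\end{equation}
By Lemma~\ref{lem:move} and (W2), $a_i$ and $b_i$ have moved by $O(m^{-1-\delta})$ up to time $k$, and $w_i$ by $O(m^{-1/2-\delta})$. As $m$ is large, every typical $i$ satisfies
\[
|a_{i,k}|\ge\frac\mu2,\qquad|w_{i,k}|\ge\frac{\mu}{2\sqrt m}\ge|b_{i,k}| .
\]
For such $i$, the formulas \eqref{eq:grad} at $W_k$ yield
\[
|\partial_{w_i}L|+|\partial_{b_i}L|\ge\frac\mu2\,|\ip{t_i}{r_k}|,
\qquad
|\partial_{b_i}L|\ge\frac{\mu}{2\sqrt m}\,|\ip{t_i}{s_k}| .
\]
Square these bounds and sum over the typical indices. By (W4),
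\[
\|\nabla L(W_k)\|^2\gtrsim\sum_{t\in\{(1,\alpha),(\alpha,1)\}}\bigl(m\ip{t}{r_k}^2+\ip{t}{s_k}^2\bigr)\gtrsim m\|r_k\|^2+\|s_k\|^2 .
\]
The last step holds because $(1,\alpha)$ and $(\alpha,1)$ form a basis of $\R^2$ when $\alpha\ne\pm1$.
\end{proof}

We can now bound $\kappa_k$ for all times.

\begin{proposition}\label{prop:kappa}
Let $h\le\Clr/m$ and $\beta:=e_0/m+\|q\opt\|$. Then $\kappa_k\lesssim\beta\lesssim m^{\gpsi+\delta-1}$ for all $k\ge0$.
\end{proposition}

\begin{proof}
Since $q_0=0$ and $\|v\opt\|\lesssim1$, we have $e_0\lesssim1+\|p_0\|$ by \eqref{eq:equiv}. So (d), (W2) and $\gpsi+3\delta<1/2$ give
\begin{equation}\label{eq:beta}
\beta\lesssim(1+\|p_0\|)\,m^{\gpsi-1}\lesssim m^{\gpsi+\delta-1}=o(m^{-1/2-2\delta}).
\end{equation}
We show that $\kappa_k\le m^{-1/2-2\delta}$ implies $\kappa_{k+1}\lesssim\beta$, with a constant independent of $k$. As $\kappa_0=0$ and $m$ is large, the claim then follows from \eqref{eq:beta} by induction.

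Let $\kappa_k\le m^{-1/2-2\delta}$. Lemma~\ref{lem:descent} applies to every step $l<k$. Hence $e_0\ge\dots\ge e_k$, and
\[
2e_l(e_l-e_{l+1})\ge e_l^2-e_{l+1}^2\gtrsim h\,\bigl(m\|r_l\|^2+\|s_l\|^2\bigr).
\]
Bound the right-hand side from below by \eqref{eq:equiv} or by \eqref{eq:mixed}, and divide by $e_l$. This gives
\begin{align}
he_l&\lesssim e_l-e_{l+1}&&\text{for all }l<k,\label{eq:slow}\\
he_l&\lesssim(e_l-e_{l+1})/m&&\text{for all }l<k\text{ with }\|r_l\|>\|q_l-q\opt\|.\label{eq:fast}
\end{align}
Both bounds are trivial if $e_l=0$.

Let $k^*$ be the first $l<k$ with $\|r_l\|\le\|q_l-q\opt\|$, and let $k^*:=k$ if there is none. Summing \eqref{eq:fast} over $l<k^*$ gives
\[
\kappa_{k^*}\lesssim e_0/m\le\beta .
\]
If $k^*<k$, we sum \eqref{eq:slow} over $k^*\le l<k$ and then use \eqref{eq:mixed} and Lemma~\ref{lem:move}:
\[
\kappa_k-\kappa_{k^*}\lesssim e_{k^*}\lesssim\|q_{k^*}-q\opt\|\lesssim\kappa_{k^*}+\|q\opt\|\lesssim\beta .
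\]
Finally, $\kappa_{k+1}-\kappa_k=he_k\lesssim e_0/m\le\beta$. Adding the three bounds gives $\kappa_{k+1}\lesssim\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:init}, (W1)--(W4) hold with the required probability. By Proposition~\ref{prop:kappa}, Lemma~\ref{lem:move} applies for every $k$. Together with (W2), it gives
\[
|a_{i,k}-a_{i,0}|+|b_{i,k}|\lesssim m^{\gpsi+2\delta-3/2},
\qquad
|w_{i,k}-w_{i,0}|+|c_k|\lesssim m^{\gpsi+2\delta-1}.
\]
Since $2\delta\le\varepsilon$, the sequence $(W_k)$ satisfies (i)--(iv). For $|x|\ge\Kx m^{-\gx}$, (W1) and \eqref{eq:delta} now give
\begin{equation}\label{eq:ratio}
\frac{|(a_{i,k}x+b_{i,k})-a_{i,0}x|}{|a_{i,0}x|}
\lesssim m^{\gx}\,\frac{|a_{i,k}-a_{i,0}|+|b_{i,k}|}{|a_{i,0}|}
\lesssim m^{\gpsi+\gx+\gP+2\delta-1/2}\le m^{-\delta}.
\end{equation}
As $m$ is large, the left-hand side is less than $1$. So the sign condition in \eqref{eq:pattern} holds at $W_k$ for all such $x$, which proves (v).

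By (a), the sign condition holds in particular at $x_1,\dots,x_n$. These are finitely many strict inequalities, so they persist in a neighborhood of $W_k$, and $L_D=L$ there. Hence $\nabla L_D(W_k)=\nabla L(W_k)$ for every $k$, and $(W_k)$ is the sequence of Assumption~\ref{ass:gd}.
\end{proof}

\section{Extension Proofs}\label{app:ext}

This section is not needed for Theorem~\ref{thm:main}. Constants may now also depend on $\theta$ and $K$.

\begin{proof}[Proof of Proposition~\ref{prop:ext}]
(1) The bound on $h$ was used only to obtain $h\lesssim1/m$ and \eqref{eq:taylor}, where any constant may replace $\frac12$. Let $J$ be the Jacobian of $v$ at $W_0$. By \eqref{eq:pattern}, $\lambda$ is the largest eigenvalue of $J^\top(\nabla^2F)J$. The matrix $J$ has four rows, and each typical $i$ contributes a column $(a_{i,0}t_i,0)$ of norm at least $\mu$. Therefore $\lambda\gtrsim m$ and $h\lesssim1/m$.

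On the segment in the proof of Lemma~\ref{lem:descent}, Lemma~\ref{lem:move} and (W3) give $\|W-W_0\|\lesssim1$. In the notation of Lemma~\ref{lem:loss}, it follows that $\|\dot v-JU\|\lesssim1$, $\|\dot v\|\lesssim\sqrt m$, and $\|v\|\lesssim\|p_0\|+\sqrt m\lesssim\sqrt m$. So \eqref{eq:second} gives $\ddot L\le\lambda+O(\sqrt m)$. Hence \eqref{eq:taylor} holds with $1-\theta/2-O(m^{-1/2})$ in place of $\frac12$.

(2) Define $F$ with the new loss. It is $C^2$, and the eigenvalues of $\nabla^2F$ lie in $[(KK_M)^{-1},KK_M]$ everywhere. Apart from the bounds (c) and (d) on its minimizer, nothing else about $F$ was used.

(3) The claim is vacuous for $\gP=0$. Otherwise choose $\delta$ with $2\delta\le\varepsilon$ and $3\delta<\gP$. Then $\gpsi+3\delta<1/2$, so only \eqref{eq:ratio} needs a new argument. By Lemma~\ref{lem:move}, Proposition~\ref{prop:kappa} and the first bound in \eqref{eq:beta}, its left-hand side is at most $\tau\rho_i(1+\|p_0\|)/|a_{i,0}|$, where $\tau:=Cm^{-1-\gP}$ for a constant $C$.

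Suppose that this bound is at least $1$. Then $|a_{i,0}|\le2\tau m^{2\delta}\le1$ by (W2), and therefore $|a_{i,0}|\le\tau Y_i$, where
\[
Y_i:=\bigl(1+\sqrt m\,|w_{i,0}|\bigr)\Bigl(1+\sqrt{1+\alpha^2}\,|w_{i,0}|+\Bigl\|\sum_{i'\ne i}w_{i',0}a_{i',0}t_{i'}\Bigr\|\Bigr).
\]
The variable $Y_i$ is independent of $a_{i,0}$. Both of its factors have bounded second moments, so $\E Y_i\lesssim1$. Since $\Za$ has a bounded density, the event $|a_{i,0}|\le\tau Y_i$ has probability $O(\tau)$. A union bound over $i$ adds $O(m^{-\gP})$ to the failure probability.
\end{proof}

\end{document}
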